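\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Theorem}
\newcommand{\eps}{\varepsilon}

\title{When Does the Token--Inference Ratio Determine the Equilibrium?\\
Proof-of-Useful-Work with Many Tasks and Hardware Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pass (2026) showed that a competitive proof-of-useful-work (PoUW) economy with one useful task, one type of hardware and one duplex scheme has, away from knife edges, a unique equilibrium for each token--inference ratio $\theta$. We extend this theorem to any finite number of tasks, hardware types and production activities, with smooth supply curves and smooth quasilinear demand satisfying boundary and growth conditions.

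An equilibrium exists for every $\theta$, but it need not be unique. We give a closed-form index $\Lambda$, built from $\theta$ and the arithmetic and harmonic means of the demand and supply elasticities, that settles uniqueness up to a boundary case. If $\Lambda<1$ at all market states with ratio $\theta$, prices and outputs are unique for every technology. If $\Lambda>1$ at one such state, some technology has multiple equilibria. For example, with separable demand and one hardware type, demand elasticities in $[1,9]$ give uniqueness for all $\theta$. With separable demand and arbitrary hardware, elasticities in $[1/2,2]$ give uniqueness for $\theta<8$. Neither $9$ nor $8$ can be increased.

Under separable elastic demand, we also show that a majority attack costs at least $1/(2+\theta)$ times what it costs under classical proof of work at the same $\theta$, and that this factor is optimal.
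\end{abstract}

\section{Introduction}

In a proof-of-work (PoW) blockchain \cite{Nakamoto}, newly minted tokens pay for computation whose only purpose is to protect the ledger. A \emph{proof of useful work} (PoUW) \cite{BRSV,KW} allows that computation to be sold as well, for instance as machine-learning inference. The market for security and the market for inference then have to be solved together.

Pass \cite{Pass} solved them for an economy with three activities: solo mining, solo inference, and \emph{duplex} work, which yields $1/\alpha$ units of inference and $1/\gamma$ units of security per operation. His main theorem says that, away from knife edges, one number determines the equilibrium. This number is the \emph{token--inference ratio} (T/I ratio) $\theta$, the value of block rewards divided by spending on inference. The equilibrium lies in one of three regimes: \emph{Bitconia} (no duplex work), \emph{Fortessia} (duplex alongside solo inference) or \emph{Duplexia} (inference sold below cost). Pass derives $\theta$ from monetary primitives and holds it fixed when comparing technologies, so uniqueness is what makes his comparisons well defined.

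\paragraph{Does the T/I ratio suffice in a heterogeneous economy?}
Useful tasks differ in their overheads and in how their customers respond to prices. Machines differ too. Basu \cite{Basu} reports that a deployed PoUW network runs on hardware ranging from consumer cards to datacenter GPUs, whose rental prices have moved by different amounts. Pass allows an upward-sloping supply of compute, but all of his machines have the same capabilities and serve the same task.

\paragraph{Our Results in a Nutshell:}
We allow any finite number of tasks, hardware types and activities. For smooth markets we determine, up to a boundary case, exactly when the T/I ratio pins down the equilibrium whatever the technology. The criterion holds automatically with one task and one hardware type, and it can fail once a second task or a second hardware type is added. We also extend the other two parts of Pass's theorem: the closed-form regimes (at a fixed compute cost) and the security comparison with classical PoW (under separable elastic demand).

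\subsection{Modeling a Heterogeneous PoUW Economy}

There are $n$ useful tasks and $m$ hardware types. Tasks may be substitutes or complements, and each hardware type has its own supply curve. An \emph{activity} turns a bundle of hardware time into a bundle of useful output and security, and a \emph{technology} is a finite list of activities. Agents take prices as given and enter freely. Each block mints $R$ tokens of price $P$, which are shared in proportion to the security supplied. A \emph{$\theta$-equilibrium} is a competitive equilibrium in which $PR$ is $\theta$ times total spending on useful work.

\subsection{The Structure of Equilibrium and the Feedback Index}

Multiplicity comes from a feedback loop. A higher token price lowers the price of useful work. This can raise spending, which at a fixed $\theta$ supports the higher token price. We show that the worst-case strength of this loop depends only on $\theta$ and four statistics of the markets.

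Let $A$ and $H$ be the arithmetic and harmonic means of the demand elasticities, weighted by spending. Let $A_c$ and $H_c$ be the same means of the hardware supply elasticities. (Section~\ref{sec:index} gives the general definitions.) Put
\[
\mu_-=\frac1{1+A_c},\qquad \mu_+=\frac1{1+H_c},\qquad w=\mu_+-\mu_- .
\]
The \emph{feedback index} is
\begin{equation}\label{eq:index}
\Lambda:=\frac{\theta}{4}\cdot
\frac{(A-H)\,\dfrac{1+\theta w}{1+\theta}+w\,(A-1)(H-1)}
{\bigl(1+(A-1)\mu_-\bigr)\bigl(1+(H-1)\mu_+\bigr)} .
\end{equation}
Here $A-H$ measures heterogeneity among tasks and $w$ measures heterogeneity among machines. With one task and one hardware type both vanish, and $\Lambda=0$.

\subsection{The Main Theorem}

Call a list of quantities a \emph{$\theta$-state} if, at the associated market prices, spending on hardware is $1+\theta$ times spending on useful work. This notion does not refer to the technology.

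\begin{informal}[Informal; see Theorem~\ref{thm:main}]
Fix $\theta>0$ and smooth demand and supply as in Section~\ref{sec:markets}.
\begin{enumerate}
\item Every technology has a $\theta$-equilibrium.
\item If $\Lambda<1$ at every $\theta$-state, then for every technology the equilibrium prices, useful output and security are unique.
\item If $\Lambda>1$ at some $\theta$-state, then some technology has two $\theta$-equilibria with different token prices.
\end{enumerate}
\end{informal}

Table~\ref{tab:thresholds} lists the resulting thresholds for separable demand. They are attained by small variations of Pass's economy. For instance, take his illustrative overheads $\alpha=\gamma=1.3$ and demand elasticity $2$, and add a suitable, nearly fixed stock of machines that can only mine. At $\theta=9$ there are at least three equilibria, and the highest token price exceeds the lowest by at least $60\%$.

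\begin{table}[h]
\centering
\caption{Uniqueness for separable demand with elasticities $\eps_i\in[\underline\eps,\overline\eps]$ (Section~\ref{sec:thresholds})}
\label{tab:thresholds}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Tasks}&\textbf{Hardware}&\textbf{Unique for every technology if}\\ \hline
one&one type&always\\ \hline
many&fixed prices, or one type and $\underline\eps\ge1$&$\sqrt{\overline\eps}-\sqrt{\underline\eps}<2\sqrt{1+1/\theta}$\\ \hline
many&many types&$\theta(\eps_i-1)^2<4\eps_i$ for all $i$\\ \hline
\end{tabular}
\end{table}

\paragraph{Three worlds, task by task.}
Suppose compute has a fixed cost and each task has its own menu of duplex schemes. Theorem~\ref{thm:closed} then describes all equilibria explicitly, without smoothness assumptions. Each task is in Bitconia, Fortessia or Duplexia according to whether the reward per unit of security is below, at or above a threshold specific to that task. The case of one task and one scheme is Pass's characterization.

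\subsection{Economic Security}

Pass shows that a majority attack costs $PR/2$ at equilibrium prices. He also shows that, under elastic demand and at the same $\theta$, this is at least the cost under classical PoW. The first statement carries over to our model. The second needs a correction when hardware is heterogeneous, because duplex work can divert scarce machines from inference and so reduce the spending that supports the token.

\begin{informal}[Informal; see Theorem~\ref{thm:security}]
Let demand be separable and elastic, and fix $\theta$. The ratio of the attack cost under PoUW to the attack cost under classical PoW is at least $1$ with one hardware type, at least $1/(1+\theta)$ with one task, and at least $1/(2+\theta)$ in general. All three bounds are optimal.
\end{informal}

\subsection{Conclusions and Discussion}

Fixing the dollar value of the block reward always determines prices and outputs in our model (Proposition~\ref{prop:reward}). Fixing the T/I ratio does so only conditionally, and the condition can be checked from demand and supply without knowing any overheads.

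The criterion concerns uniqueness for \emph{all} technologies, so a particular technology may have a unique equilibrium even when $\Lambda>1$ somewhere. We leave open the boundary case in which $\Lambda\le1$ everywhere with equality somewhere. As in \cite{Pass}, the model is static and all agents, including the attacker, take prices as given.

\subsection{Related Work}

\paragraph{Economics of PoUW.}
The equilibrium notion, the T/I ratio, the three regimes and the measure of attack cost are due to Pass \cite{Pass}. Hull and Sattath \cite{HS} study electricity use with a single useful resource, mainly at a fixed dollar reward. Bar-On, Komargodski and Weinstein \cite{BKW} study finitely many miners whose external rewards are given. To our knowledge, no earlier work gives a criterion for the T/I ratio to determine the equilibrium with several tasks or hardware types, or shows that it can fail to do so.

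\paragraph{Uniqueness of competitive equilibrium.}
It is classical that uniqueness across all constant-returns technologies is tied to the weak axiom of revealed preference. Sufficiency goes back to Wald, and necessity to an argument of Scarf reported by Kehoe \cite{Kehoe}; see the survey \cite{TW}. We use Scarf's idea of turning two market states into two activities, and a one-dimensional version of the index approach of \cite{Kehoe}. Our contribution is to solve the resulting condition explicitly for a PoUW economy, which reduces it to \eqref{eq:index}. We also use a concave program with a logarithmic term, in the style of Eisenberg and Gale \cite{EG}, and an inequality of Shisha and Mond \cite{SM}. Everything we need is proved below.

\section{Model and Equilibrium Definition}

We write $|\cdot|$ for the $\ell_1$ norm. Inequalities between vectors are coordinatewise.

\subsection{Activities and Technology}

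An \emph{activity} $k$ is a triple $(q^k,s^k;x^k)$. Run at unit level, it uses a nonzero vector $x^k\in\mathbb R^m_{\ge0}$ of compute operations (ops), and produces useful output $q^k\in\mathbb R^n_{\ge0}$ and security $s^k\ge0$. A \emph{technology} is a finite set of activities in which security and each task are produced by at least one activity. Activity levels $y_k\ge0$ give the totals
\[
q=\sum_k y_kq^k,\qquad S=\sum_k y_ks^k,\qquad x=\sum_k y_kx^k .
\]

\subsection{Inference and Compute Markets}\label{sec:markets}

\begin{definition}[Demand]\label{def:demand}
The quantities $q>0$ sell at prices $p=\nabla U(q)>0$, where $U$ is $C^2$ on $(0,\infty)^n$ with negative definite Hessian. We assume:
\begin{enumerate}
\item[(i)] $|p|\to\infty$ whenever $q$ tends to a boundary point of the orthant;
\item[(ii)] for every $\delta>0$ there is $C_\delta$ with $p\cdot q\le\delta(|p|+|q|)+C_\delta$ for all $q>0$.
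\end{enumerate}
\end{definition}

Demand is \emph{separable} if each $p_i$ depends only on $q_i$. Its elasticities are then $\eps_i=-p_i/(q_i\,dp_i/dq_i)$, and it is \emph{elastic} if $\eps_i\ge1$ everywhere. Separable demand satisfies (i) and (ii) whenever each inverse demand curve maps $(0,\infty)$ onto itself. Indeed, $p_iq_i\le\delta(p_i+q_i)$ unless both factors exceed $\delta$, and in that case both are bounded. This covers isoelastic demand with any positive elasticities.

\begin{definition}[Supply]\label{def:supply}
An op of type $j$ costs $r_j=c_j(x_j)$. The function $c_j:[0,\infty)\to[0,\infty)$ is continuous, weakly increasing, positive on $(0,\infty)$, and $C^1$ wherever it is positive.
\end{definition}

A constant $c_j$ is a fixed hardware price. Spending on useful work is $E:=p\cdot q$, and spending on hardware is $K:=r\cdot x$.

\subsection{Equilibrium Definition}

Let $B:=PR$ be the value of the block reward and $\sigma:=B/S$ the reward per unit of security. Activity $k$ earns the profit
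\[
\pi_k=p\cdot q^k+\sigma s^k-r\cdot x^k .
\]

\begin{definition}[Competitive equilibrium]
An \emph{equilibrium} consists of levels $y\ge0$ and a token price $P>0$ such that $q>0$, $S>0$, and $\pi_k\le0$ for all $k$, with equality if $y_k>0$. It is \emph{robust} if $\pi_k<0$ whenever $y_k=0$. It is a \emph{$\theta$-equilibrium} if $B=\theta E$.
\end{definition}

We call the $\theta$-equilibrium \emph{unique} if all $\theta$-equilibria have the same $(p,r,P,q,S)$. Activity levels cannot be unique in general, since one activity may be a mixture of others. Summing $y_k\pi_k=0$ over $k$ gives
\begin{equation}\label{eq:budget}
K=E+B .
\end{equation}

\subsection{Price Pinning by the Block Reward}

Take two tuples $(q,S,x,p,\sigma,r)$ and $(q',S',x',p',\sigma',r')$ that satisfy \eqref{eq:budget}, and write $\Delta q=q'-q$, and so on. The profit of each production plan at the other plan's prices is
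\begin{align*}
X&:=p'\cdot q+\sigma'S-r'\cdot x=q\cdot\Delta p+S\,\Delta\sigma-x\cdot\Delta r,\\
Y&:=p\cdot q'+\sigma S'-r\cdot x'=p\cdot\Delta q+\sigma\,\Delta S-r\cdot\Delta x .
\end{align*}
Expanding the products gives the identity
\begin{equation}\label{eq:compare}
(-\Delta p\cdot\Delta q)+\Delta r\cdot\Delta x+(-X)+(-Y)=\Delta\sigma\,\Delta S .
\end{equation}

\begin{lemma}[Comparing equilibria]\label{lem:compare}
For two equilibria of the same technology, the four terms on the left of \eqref{eq:compare} are nonnegative, and both $\sigma'/\sigma$ and $S'/S$ lie between $1$ and $B'/B$. If the first equilibrium is fixed and $t:=B'/B-1\to0$, then $\Delta q=O(t)$, while $X$, $Y$ and each $\Delta r_j\Delta x_j$ are $O(t^2)$.
\end{lemma}

\begin{proof}
Concavity of $U$ gives $\Delta p\cdot\Delta q\le0$, monotonicity of $c_j$ gives $\Delta r_j\Delta x_j\ge0$, and free entry gives $X,Y\le0$. Hence $\Delta\sigma\Delta S\ge0$. So $\sigma'/\sigma$ and $S'/S$ are on the same side of $1$, and their product is $B'/B$. It follows that $\Delta\sigma\Delta S\le Bt^2$, which bounds every term on the left. Finally, the Hessian of $U$ is uniformly negative definite near $q$. Integrating it along the segment from $q$ to $q'$ gives $-\Delta p\cdot\Delta q\ge C\min\{|\Delta q|,|\Delta q|^2\}$, where $C>0$ depends only on $q$. Thus $\Delta q=O(t)$.
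\end{proof}

\begin{proposition}[The block reward pins prices]\label{prop:reward}
Fix a technology. For each $B>0$ there is an equilibrium with $PR=B$, and all such equilibria have the same $(p,r,q,S)$. Their T/I ratio $\Theta(B):=B/E$ is continuous in $B$, tends to $0$ as $B\to0$, and tends to $\infty$ as $B\to\infty$.
\end{proposition}

\begin{proof}
\emph{Existence.} Extend $U$ to the closed orthant by $U(q)=\inf_{\delta>0}U(q+\delta\mathbf 1)$, allowing the value $-\infty$. The extension is concave and upper semicontinuous. We maximize
\[
\Phi(y)=U(q)+B\log S-\sum_j\int_0^{x_j}c_j(z)\,dz\qquad\text{over }y\ge0 .
\]
Condition (ii) at $q=t\mathbf 1$ shows that $\frac{d}{dt}U(t\mathbf 1)\to0$ as $t\to\infty$. Since $U$ is increasing, it grows sublinearly. The cost term grows at least linearly in $|y|$, because every activity uses some hardware. So a maximizer $y$ exists, and it has $S>0$.

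Suppose its output $q$ is on the boundary. Move from $y$ toward the all-ones vector of levels, whose output is some $q^\circ>0$, and let $q_t=q+t(q^\circ-q)$. Concavity gives $\nabla U(q_t)\cdot(q^\circ/2-q_t)\ge U(q^\circ/2)-U(q_t)$, and the right side is bounded below. Hence, by (i),
\[
(1-t)\tfrac{d}{dt}U(q_t)=\nabla U(q_t)\cdot(q^\circ-q_t)\ge\tfrac12\nabla U(q_t)\cdot q^\circ-O(1)\longrightarrow\infty
\quad\text{as }t\downarrow0 .
\]
The other terms of $\Phi$ have bounded derivatives along the segment, which contradicts optimality. So $q>0$. As $\partial\Phi/\partial y_k=\pi_k$, the first-order conditions are the equilibrium conditions.

\emph{Uniqueness and continuity.} If $B'=B$, Lemma~\ref{lem:compare} gives $\Delta\sigma=\Delta S=0$. Then $\Delta p\cdot\Delta q=0$ and $\Delta r_j\Delta x_j=0$, so $\Delta q=0$ and $\Delta r=0$. The same lemma shows that $q$, and hence $\Theta$, is continuous in $B$.

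\emph{Limits.} Considering $x_j\le1$ and $x_j>1$ separately gives $x_j\le1+K/c_j(1)$ and $r_j\le c_j(1)+K$. Also $|q|=O(|x|)$, and $|p|=O(|r|)$ by free entry. So (ii) gives $E\le\delta C(1+K)+C_\delta$ for every $\delta>0$, with $C$ independent of $\delta$ and $B$. As $B\to\infty$ we have $K\ge B\to\infty$, so $E/K\to0$ and $\Theta=K/E-1\to\infty$. For $B\le1$, the same inequality and \eqref{eq:budget} bound $K$, and therefore $p$ and $q$. By (i), $q$ then stays in a compact subset of the open orthant. So $E$ is bounded away from $0$, and $\Theta(B)\to0$ as $B\to0$.
\end{proof}

\section{Equilibria Parameterized by the Token--Inference Ratio}

\subsection{The Feedback Index}\label{sec:index}

Fix $\theta>0$ and put $\omega:=1+\theta$. A \emph{$\theta$-state} is a pair $(q,x)$ with $q>0$, $x\ge0$ and $K=\omega E$, where prices are given by Definitions~\ref{def:demand} and~\ref{def:supply}. By \eqref{eq:budget}, every $\theta$-equilibrium gives a $\theta$-state. At a $\theta$-state let $W:=-\nabla^2U(q)$, and define
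\begin{equation}\label{eq:means}
A=\frac{p^\top W^{-1}p}{E},\qquad
\frac1H=\frac{q^\top Wq}{E},\qquad
A_c=\frac1K\sum_j\frac{r_j^2}{c_j'(x_j)},\qquad
\frac1{H_c}=\frac1K\sum_jx_j^2\,c_j'(x_j).
\end{equation}
Hardware types with $r_j=0$ are unused and are omitted from these sums. We call a remaining type \emph{flat} if $c_j'(x_j)=0$, and we allow $A_c$ and $H_c$ to be infinite. For separable demand with spending shares $\phi_i=p_iq_i/E$, we get $A=\sum_i\phi_i\eps_i$ and $1/H=\sum_i\phi_i/\eps_i$.

By Cauchy--Schwarz, $A\ge H>0$ and $A_c\ge H_c>0$. So the numbers $\mu_-=1/(1+A_c)$ and $\mu_+=1/(1+H_c)$ satisfy $0\le\mu_-\le\mu_+<1$. With $w=\mu_+-\mu_-$, define $\Lambda$ by \eqref{eq:index}. Its denominator is positive.

\subsection{Equilibrium Characterization via the T/I Ratio}

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Fix $R>0$, $\theta>0$, and markets satisfying Definitions~\ref{def:demand} and~\ref{def:supply}.
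\begin{enumerate}
\item Every technology has a $\theta$-equilibrium.
\item If $\Lambda<1$ at every $\theta$-state, then every technology has a unique $\theta$-equilibrium. Any equilibrium of that technology with a larger T/I ratio has a strictly larger $P$ and a weakly larger $S$. For a smaller ratio the inequalities are reversed.
\item If $\Lambda>1$ at some $\theta$-state, then some technology with two activities has two robust $\theta$-equilibria with different token prices.
\end{enumerate}
\end{theorem}

\paragraph{Proof overview.}
By Proposition~\ref{prop:reward}, we must count the solutions of $\Theta(B)=\theta$. The function $\Theta$ depends on the technology and need not be differentiable. However, \eqref{eq:compare} confines the first-order response of an equilibrium to a convex set of \emph{admissible} directions, and this set does not depend on the technology. Lemma~\ref{lem:crossing} shows that $\Theta$ can cross $\theta$ only upward, unless some admissible direction leaves the T/I ratio unchanged. Lemma~\ref{lem:form} reduces the existence of such a direction to the sign of a $2\times2$ determinant, which is a positive multiple of $1-\Lambda$.

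\paragraph{Directions.}
A \emph{direction} at a $\theta$-state is a pair $(\dot q,\dot x)$ of real vectors, where $\dot x$ is indexed by the types with $r_j>0$. Put $\dot p=-W\dot q$ and $\dot r_j=c_j'(x_j)\dot x_j$, and define
\[
\tau=-\frac{q\cdot\dot p}{E},\quad \beta=\frac{p\cdot\dot q}{E},\quad
\rho=\frac{x\cdot\dot r}{K},\quad \chi=\frac{r\cdot\dot x}{K},\quad
N_U=-\frac{\dot p\cdot\dot q}{E},\quad N_c=\frac{\dot r\cdot\dot x}{K}.
\]
Thus $E$ grows at rate $\beta-\tau$ and $K$ at rate $\rho+\chi$, while $N_U$ and $N_c$ are nonnegative quadratic forms. Define $u$ and $v$, which will be the growth rates of $\sigma$ and $S$, by
\begin{equation}\label{eq:uv}
\theta u=\tau+\omega\rho,\qquad \theta v=\omega\chi-\beta .
\end{equation}
A direction is \emph{admissible} if $u+v=1$ and $N_U+\omega N_c\le\theta uv$. It is \emph{balanced} if $\beta-\tau=\rho+\chi$, which by \eqref{eq:uv} is equivalent to $\beta-\tau=u+v$.

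\begin{lemma}[Single crossing]\label{lem:crossing}
Suppose that no $\theta$-state has a direction that is both admissible and balanced. Then, for every technology, there is $B^*$ such that $\Theta(B)-\theta$ has the sign of $B-B^*$ for all $B>0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Every admissible direction has $\beta-\tau<1$.}
The admissible set at a state is convex, because $uv=u(1-u)$ is concave. By hypothesis, the linear function $\beta-\tau$ never equals $1$ on this set. It therefore suffices to find one admissible direction with $\beta-\tau<1$.

If some type is flat, take $\dot q=0$ and let $\dot x$ be supported on that type, with $\chi=\theta/\omega$. Then $u=0$, $v=1$ and $N_U=N_c=\beta-\tau=0$. If no type is flat, take the direction with $\dot p=p$ and $\dot r=r$. It has $\tau=-1$, $\beta=-A$, $N_U=A$, $\rho=1$ and $\chi=N_c=A_c$. So $u=1$ and $\theta v=N_U+\omega N_c>0$. Dividing this direction by $1+v$ makes it admissible, with $\beta-\tau=(1-A)/(1+v)<1$.

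\medskip\noindent
\textbf{Step 2: Equilibria move in admissible directions.}
Let $\Theta(B)=\theta$. Take any sequence of nonzero numbers $t\to0$, with equilibria at the rewards $B'=(1+t)B$. Their hardware spending is bounded, and hence so are their activity levels. Along a subsequence they converge to an equilibrium with reward $B$, and we take all differences relative to this limit. By Lemma~\ref{lem:compare}, along a further subsequence,
\[
\Delta q/t\to\dot q,\qquad \Delta\sigma/(t\sigma)\to u,\qquad \Delta S/(tS)\to v
\]
for some $\dot q$, $u$ and $v$ with $u+v=1$.

We now construct $\dot x$. Types with $r_j=0$ have $x_j=0$, so they contribute nothing to $x\cdot\Delta r$ or $r\cdot\Delta x$. For the other types, $\Delta r_j=(c_j'(x_j)+o(1))\Delta x_j$ and $\Delta r_j\Delta x_j=O(t^2)$. If $j$ is not flat, then $\Delta x_j=O(t)$, and we may assume $\Delta x_j/t\to\dot x_j$. If $j$ is flat, then $(\Delta r_j)^2=o(1)\Delta r_j\Delta x_j$, so $\Delta r_j/t\to0$. Since $Y=O(t^2)$ and all other terms of $Y/t$ converge, the sum of $r_j\Delta x_j/t$ over the flat types converges. Choose the flat coordinates of $\dot x$ so that the corresponding sum of $r_j\dot x_j$ equals this limit.

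Now $X/t\to0$ and $Y/t\to0$ are exactly the equations \eqref{eq:uv}. Divide \eqref{eq:compare} by $Et^2$. Drop $-X$, $-Y$, and the nonnegative contributions of the flat and zero-price types. In the limit we obtain $N_U+\omega N_c\le\theta uv$, so the direction is admissible. By Step~1,
\[
\frac{\log\Theta(B')-\log\theta}{t}\longrightarrow1-(\beta-\tau)>0 .
\]

\noindent
\textbf{Step 3: Conclusion.}
Every sequence $t\to0$ has such a subsequence, so $\Theta(B')-\theta$ has the sign of $B'-B$ for all $B'$ near $B$. This holds at every zero of the continuous function $\Theta-\theta$. If there were two zeros, there would be two consecutive ones, and between them the function would change sign without vanishing. So there is at most one zero, and Proposition~\ref{prop:reward} completes the proof.
\end{proof}

\begin{lemma}[Reduction to the index]\label{lem:form}
Fix a $\theta$-state. If $\Lambda<1$, no direction is both admissible and balanced. If $\Lambda>1$, some balanced direction has $N_U+\omega N_c<\theta uv$.
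\end{lemma}

\begin{proof}
Put $G=A-H$ and $\mu=(\mu_-+\mu_+)/2$.

\medskip\noindent
\textbf{Step 1: Demand.}
Give $\mathbb R^n$ the inner product with matrix $W/E$, and let $f=W^{-1}p$. Then
\begin{equation}\label{eq:gram}
\|q\|^2=\tfrac1H,\quad\langle q,f\rangle=1,\quad\|f\|^2=A,\qquad
\tau=\langle q,\dot q\rangle,\quad\beta=\langle f,\dot q\rangle,\quad N_U=\|\dot q\|^2 .
\end{equation}
The vector $f-Hq$ is orthogonal to $q$ and has squared norm $G$. If $G>0$, the pair $(\tau,\beta)$ is therefore unrestricted, and the least $N_U$ compatible with it is
\begin{equation}\label{eq:least}
H\tau^2+\frac{(\beta-H\tau)^2}{G}=\tau\beta+\frac{(\beta-H\tau)(\beta-A\tau)}{A-H}.
\end{equation}
If $G=0$, the pair ranges over the line $\beta=H\tau$, and the least $N_U$ is $\tau\beta$. In either case, each $\dot q$ has a real number $\xi$ with
\begin{equation}\label{eq:dem}
\beta=H\tau+\sqrt G\,\xi,\qquad N_U\ge\tau\beta+\xi^2-\sqrt G\,\tau\xi .
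\end{equation}
Conversely, for each $(\tau,\xi)$, some $\dot q$ satisfies \eqref{eq:dem} with $\le$ in place of $\ge$.

\medskip\noindent
\textbf{Step 2: Supply.}
Let $g=\rho+\chi$. We claim that if $w>0$, the pair $(\rho,g)$ is unrestricted, and the least compatible $N_c$ is
\begin{equation}\label{eq:leastc}
\rho\chi+\frac{(\rho-\mu_-g)(\rho-\mu_+g)}{w}.
\end{equation}
If $w=0$, we claim that the pair ranges over the line $\rho=\mu g$, and the least $N_c$ is $\rho\chi$. There are three cases.
\begin{itemize}
\item \emph{No type is flat.} Step~1 applies with the matrix $\mathrm{diag}(c_j')/K$ and the vectors $x$ and $(r_j/c_j')_j$. To turn \eqref{eq:least} into \eqref{eq:leastc}, substitute $\chi-H_c\rho=(\mu_+g-\rho)/\mu_+$, $\chi-A_c\rho=(\mu_-g-\rho)/\mu_-$ and $A_c-H_c=w/(\mu_-\mu_+)$. If $w=0$, the line $\chi=H_c\rho$ is the line $\rho=\mu g$.
\item \emph{Some type is flat and $H_c<\infty$.} Then $\mu_-=0<\mu_+$, and \eqref{eq:leastc} equals $H_c\rho^2$. Cauchy--Schwarz gives $N_c\ge H_c\rho^2$, with equality when $\dot x$ is a multiple of $x$. Changing a flat coordinate then adjusts $\chi$ freely without affecting $\rho$ or $N_c$.
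\item \emph{$H_c=\infty$.} Then every type in use is flat, $\mu_-=\mu_+=0$ and $\rho=0$. A flat coordinate gives any $\chi$ with $N_c=0$.
\end{itemize}
This proves the claim. So each $\dot x$ has a real number $\zeta$ with
\begin{equation}\label{eq:sup}
\rho=\mu g+\sqrt w\,\zeta,\qquad N_c\ge\rho\chi+\zeta^2-\tfrac14wg^2 .
\end{equation}
Conversely, for each $(g,\zeta)$, some $\dot x$ satisfies \eqref{eq:sup} with $\le$ in place of $\ge$.

\medskip\noindent
\textbf{Step 3: A form in two variables.}
Write $a=A-1$ and $h=H-1$. A direction is balanced exactly when $g=h\tau+\sqrt G\,\xi$. In that case put $d=\tau+\rho=\beta-\chi$. Then $\theta u=d+\theta\rho$, $\theta v=\theta\chi-d$ and $\tau\beta=(d-\rho)(d+\chi)$. Expanding gives $\tau\beta+\omega\rho\chi-\theta uv=\omega d^2/\theta$. With \eqref{eq:dem} and \eqref{eq:sup}, this yields
\begin{equation}\label{eq:three}
N_U+\omega N_c-\theta uv\ \ge\
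\frac\omega\theta\bigl(\tau+\mu g+\sqrt w\,\zeta\bigr)^2+\omega\zeta^2-\frac{\omega w}{4}g^2+\xi^2-\sqrt G\,\tau\xi .
\end{equation}
Let $\kappa=\omega/(\theta+w)>1$ and $\nu=\omega w/4$. The minimum of the right side over $\zeta$ is
\[
\Psi(\tau,\xi)=\kappa(\tau+\mu g)^2-\nu g^2+\xi^2-\sqrt G\,\tau\xi,
\qquad\text{where } g=h\tau+\sqrt G\,\xi .
\]
The symmetric matrix of $\Psi$ has entries
\[
\Psi_{11}=\kappa(1+\mu h)^2-\nu h^2,\quad
\Psi_{12}=\sqrt G\bigl(\kappa\mu(1+\mu h)-\nu h-\tfrac12\bigr),\quad
\Psi_{22}=1+G(\kappa\mu^2-\nu).
\]
Using $a=h+G$, we get $\det\Psi=\kappa(1+\mu a)(1+\mu h)-\nu ah-G(\kappa\nu+\frac14)$. Let $Z=(1+\mu_-a)(1+\mu_+h)>0$. Since $(1+\mu a)(1+\mu h)=Z+\frac12wG+\frac14w^2ah$ and $\omega+1/\omega-2=\theta^2/\omega$,
\[
\frac{\det\Psi}{\kappa}=Z-\frac{\theta wah}{4}-\frac{\theta G(1+\theta w)}{4\omega}=Z\,(1-\Lambda).
\]

\noindent
\textbf{Step 4: Conclusion.}
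The form $\Psi$ takes a positive value. If $G=h=0$, it is $\kappa\tau^2+\xi^2$. Otherwise $\Psi(\sqrt G,-h)=\kappa G+h^2+Gh\ge GH+h^2>0$. So if $\Lambda<1$, then $\Psi$ is positive definite. A balanced direction with $u+v=1$ has $g=1$, and hence $(\tau,\xi)\ne0$. By \eqref{eq:three}, it is not admissible.

If $\Lambda>1$, choose $(\tau,\xi)$ with $\Psi(\tau,\xi)<0$, together with the corresponding $g$ and the minimizing $\zeta$. The converses in Steps~1 and~2 give a balanced direction for which \eqref{eq:three} holds with $\le$. Its left side is then negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~1 follows from Proposition~\ref{prop:reward} and the intermediate value theorem. In part~2, Lemmas~\ref{lem:form} and~\ref{lem:crossing} show that $\Theta(B)-\theta$ has the sign of $B-B^*$. Proposition~\ref{prop:reward} then gives uniqueness, and Lemma~\ref{lem:compare} shows that $S$ is weakly increasing in $B=PR$.

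For part~3, take a $\theta$-state $(q,x)$ with $\Lambda>1$. Discard the types with $r_j=0$, which our activities will not use. We may assume $x>0$. Otherwise, increase all coordinates slightly and rescale $x$ to restore $K$. This is possible because $K$ is continuous and strictly increasing along rays, and it preserves $\Lambda>1$ because $\mu_-$ and $\mu_+$ are continuous in $x$ where $r>0$.

Take the balanced direction from Lemma~\ref{lem:form}, and let $g=u+v=\beta-\tau=\rho+\chi$. Since $uv>0$, we have $g\ne0$. Both $E$ and $K$ grow at rate $g$ along this direction, and $K$ has positive derivative along the ray through $x$. The implicit function theorem therefore gives, for small $t>0$, $\theta$-states
\[
q'=q+t\dot q,\qquad x'=(1+o(t))(x+t\dot x).
\]
Let $p'$, $r'$ and $E'$ be their prices and spending on useful work. Set
\[
\sigma=1,\qquad S=\theta E,\qquad
\sigma'=\frac{r'\cdot x-p'\cdot q-t^3}{S},\qquad S'=\frac{\theta E'}{\sigma'} .
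\]
By \eqref{eq:uv}, $\sigma'=1+tu+o(t)$, and hence $S'/S=1+tv+o(t)$. Both tuples satisfy \eqref{eq:budget}, and $X=-t^3<0$. Identity \eqref{eq:compare} gives
\[
-Y=t^2E\,(\theta uv-N_U-\omega N_c)+o(t^2)>0
\]
for small $t$. Let the technology consist of the two activities $(q,S;x)$ and $(q',S';x')$. At the unprimed prices, the first breaks even and the second earns $Y<0$. At the primed prices, the second breaks even and the first earns $X<0$. So running either activity alone at level $1$ is a robust $\theta$-equilibrium. The token prices differ because $E'/E=1+tg+o(t)\ne1$.
\end{proof}

\begin{remark}[One task and one hardware type]\label{rem:one}
If $n=m=1$, then $\Lambda=0$. In this case uniqueness holds for every technology even without smoothness, for any weakly decreasing demand function and weakly increasing cost. For two $\theta$-equilibria, $X\le0$ and $Y\le0$ read
\[
p'/p+\theta\sigma'/\sigma\le\omega r'/r,\qquad p/p'+\theta\sigma/\sigma'\le\omega r/r' .
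\]
By Cauchy--Schwarz, the product of the left sides is at least $\omega^2$, with equality only if $p'/p=\sigma'/\sigma$. Hence $p'/p=\sigma'/\sigma=r'/r$, and $x/q=\omega p/r$ is the same in both equilibria. If $r'>r$, then $x'>x$ while $q'\le q$, a contradiction. By symmetry $r'=r$, so all prices and outputs agree.
\end{remark}

\section{Bitconia, Fortessia and Duplexia, Task by Task}\label{sec:closed}

A \emph{menu economy} has one hardware type with a fixed cost $e>0$. One op yields one unit of security (solo mining) or one unit of any single task (solo inference). In addition, each task $i$ has a finite nonempty menu $\mathcal M_i$ of duplex schemes. One op of scheme $k\in\mathcal M_i$ yields $1/\alpha_k$ units of task $i$ and $1/\gamma_k$ units of security, where $\alpha_k\ge1$ and $\gamma_k>1$. In this section only, demand is $q=\mathcal D(p)$ for any function $\mathcal D$ that is continuous and positive on $(0,e]^n$.

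For $\sigma\in(0,e]$ define
\[
p_i(\sigma)=\min\Bigl\{e,\ \min_{k\in\mathcal M_i}\alpha_k\Bigl(e-\frac\sigma{\gamma_k}\Bigr)\Bigr\},
\qquad
\sigma_i=e\min_{k\in\mathcal M_i}\gamma_k\Bigl(1-\frac1{\alpha_k}\Bigr),
\]
and let $q(\sigma)=\mathcal D(p(\sigma))$ and $E(\sigma)=p(\sigma)\cdot q(\sigma)$. The security produced per unit of task $i$ is $0$ for solo inference and $\alpha_k/\gamma_k$ for scheme $k$. Let $z_i^-(\sigma)$ and $z_i^+(\sigma)$ be the least and greatest of these values among the activities attaining the minimum in $p_i(\sigma)$. Put
\[
T^\pm(\sigma)=\frac{\sigma}{E(\sigma)}\sum_iz_i^\pm(\sigma)\,q_i(\sigma),
\qquad\text{except that }T^+(e):=\infty .
\]

\begin{theorem}[Equilibria of menu economies]\label{thm:closed}
In a menu economy, a $\theta$-equilibrium with reward $\sigma$ per unit of security exists if and only if $\sigma\in(0,e]$ and $T^-(\sigma)\le\theta\le T^+(\sigma)$. It has
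\[
p=p(\sigma),\qquad q=q(\sigma),\qquad P=\theta E(\sigma)/R,\qquad S=\theta E(\sigma)/\sigma .
\]
For every $\theta>0$ there is such a $\sigma$, and there is exactly one if $n=1$. Each task $i$ is in one of three regimes:
\begin{enumerate}
\item \textbf{Bitconia} ($\sigma<\sigma_i$): it is served only by solo inference, and $p_i=e$.
\item \textbf{Fortessia} ($\sigma=\sigma_i$): solo inference and some duplex scheme both break even, and $p_i=e$.
\item \textbf{Duplexia} ($\sigma>\sigma_i$): it is served only by duplex work, and $p_i<e$.
\end{enumerate}
If the $\theta$-equilibrium is unique for every $\theta$, then $\sigma$ is weakly increasing in $\theta$. A task with $0<\sigma_i<e$ is then in Bitconia for $\theta<T^-(\sigma_i)$, in Duplexia for $\theta>T^+(\sigma_i)$, and in Fortessia otherwise.
\end{theorem}

\begin{proof}
Free entry says that $\sigma\le e$ and $p_i\le p_i(\sigma)$. Every task is produced, so $p_i=p_i(\sigma)$, and only activities attaining this minimum can be used. This gives the three regimes. Mixtures of those activities that produce $q(\sigma)$ yield exactly the security levels between $\sum_iz_i^-q_i$ and $\sum_iz_i^+q_i$. Solo mining can add any further amount if $\sigma=e$, and none otherwise. The requirement $\sigma S=\theta E$ is therefore the stated condition.

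Each $p_i(\cdot)$ is concave and piecewise linear, with left and right slopes $-z_i^-$ and $-z_i^+$. Hence $T^-$ is left-continuous, its right limit at each $\sigma<e$ is $T^+(\sigma)$, and $T^-(\sigma)\to0$ as $\sigma\to0$. It follows that $\sup\{\sigma\in(0,e]:T^-(\sigma)\le\theta\}$ satisfies the condition. This supremum is weakly increasing in $\theta$, which also proves the last assertion. Finally, if $n=1$ and both $\sigma<\sigma'$ satisfied the condition, then
\[
0<\theta\le\frac{\sigma z_1^+(\sigma)}{p_1(\sigma)}<\frac{\sigma'z_1^-(\sigma')}{p_1(\sigma')}\le\theta,
\]
which is impossible.
\end{proof}

With one task and one scheme, this is the characterization in \cite{Pass}. If $1/\alpha+1/\gamma<1$, then $\sigma_1>e$ and duplex work is never used. If $1/\alpha+1/\gamma>1$, then $p=e$ for $\theta\le\alpha-1$. Above that value $p=\alpha e/(1+\theta)$, until solo mining enters at $\theta=T^-(e)=1/(\gamma-1)$.

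\section{Sharp Thresholds and Illustrations}\label{sec:thresholds}

The examples below use one consequence of Proposition~\ref{prop:reward}. If $\Theta(B_1)>\theta>\Theta(B_2)$ for some $B_1<B_2$, then there are at least three $\theta$-equilibria with distinct token prices.

\subsection{Heterogeneous Tasks}

\begin{corollary}\label{cor:tasks}
Let $0<\underline\eps\le\overline\eps$. Suppose demand is separable with all elasticities in $[\underline\eps,\overline\eps]$. Suppose also that all hardware prices are fixed, or that $m=1$ and $\underline\eps\ge1$. If
\[
\sqrt{\overline\eps}-\sqrt{\underline\eps}<2\sqrt{1+1/\theta},
\]
then every technology has a unique $\theta$-equilibrium. If the inequality is strictly reversed, then some menu economy with two isoelastic tasks, of elasticities $\underline\eps$ and $\overline\eps$, and one scheme per task has at least three $\theta$-equilibria.
\end{corollary}

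\begin{proof}
In both cases $w=0$, and the product $(1+(A-1)\mu_-)(1+(H-1)\mu_+)$ is at least $1$. So $\Lambda\le\theta(A-H)/(4\omega)$. Averaging the inequality $\eps_i+\underline\eps\,\overline\eps/\eps_i\le\underline\eps+\overline\eps$ gives the bound of \cite{SM},
\[
A-H\le\underline\eps+\overline\eps-\bigl(H+\underline\eps\,\overline\eps/H\bigr)\le\bigl(\sqrt{\overline\eps}-\sqrt{\underline\eps}\bigr)^2 .
\]
Hence $\Lambda<1$, and Theorem~\ref{thm:main} applies.

For the converse, let $e=1$ and $(\eps_1,\eps_2)=(\underline\eps,\overline\eps)$, and take shares $\phi_i$ proportional to $\sqrt{\eps_i}$. These give $H=\sqrt{\eps_1\eps_2}$ and $A-H=(\sqrt{\eps_2}-\sqrt{\eps_1})^2$. Put $t_i=\frac\theta2(1+H/\eps_i)$, so that $\sum_i\phi_it_i=\theta$. Choose
\begin{equation}\label{eq:choose}
\max_i\frac{t_i}{1+t_i}<\sigma_0<1,\qquad \gamma_i=\sigma_0\frac{1+t_i}{t_i}>1,\qquad 1<\alpha_i<1+t_i .
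\end{equation}
Then $p_i(\sigma_0)=\alpha_i/(1+t_i)<1$. Scale the demand curves so that the spending shares at these prices are $\phi_i$.

Every $\sigma$ near $\sigma_0$ gives an equilibrium that uses only duplex work. Its T/I ratio is $T(\sigma)=\sum_i\phi_i(\sigma)t_i(\sigma)$, where $t_i(\sigma)=\sigma/(\gamma_i-\sigma)$. With respect to $\log\sigma$, the derivative of $t_i$ is $t_i(1+t_i)$ and the derivative of $\log(p_iq_i)$ is $(\eps_i-1)t_i$. So at $\sigma_0$,
\[
\frac{dT}{d\log\sigma}=\theta+\theta^2+\sum_i\phi_i\eps_it_i(t_i-\theta)
=\theta+\theta^2-\frac{\theta^2}{4}(A-H)<0 .
\]
The reward $B=\sigma S$ is strictly increasing in $\sigma$, so $\Theta$ crosses $\theta$ downward.
\end{proof}

In particular, with one hardware type, elasticities in $[1,9]$ give uniqueness for every $\theta$, and this is false for $[1,\overline\eps]$ whenever $\overline\eps>9$.

\subsection{Heterogeneous Hardware}

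\begin{corollary}\label{cor:hardware}
If $\theta(A+1/H-2)<4$ at every $q>0$, then the $\theta$-equilibrium is unique for all hardware markets satisfying Definition~\ref{def:supply} and all technologies. For separable demand it suffices that $\theta(\eps_i-1)^2<4\eps_i$ everywhere, for all $i$.

Conversely, let $\eps>1$ and $\theta(\eps-1)^2>4\eps$. Then some menu economy with one isoelastic task of elasticity $\eps$ and one scheme has at least three $\theta$-equilibria after a mining-only hardware type is added.
\end{corollary}

\begin{proof}
Suppose a direction is admissible and balanced. By \eqref{eq:gram}, $1=\beta-\tau=\langle f-q,\dot q\rangle$. Also $N_U\le\theta uv\le\theta/4$. Cauchy--Schwarz gives
\[
1\le\|f-q\|^2N_U\le(A+1/H-2)\,\theta/4<1 ,
\]
a contradiction. So Lemma~\ref{lem:crossing} applies. For separable demand, $A+1/H-2=\sum_i\phi_i(\eps_i-1)^2/\eps_i$.

For the converse, let $e=1$, $q=p^{-\eps}$ and $t_1=\theta(\eps-1)/(2\eps)\in(0,\theta)$. Choose $\sigma_0$, $\alpha$ and $\gamma$ as in \eqref{eq:choose}. Add a hardware type that yields one unit of security per op and has cost $c_2(x)=(x/x_0)^{1/\eta}$, where $\eta>0$. It supplies $x_0\sigma^\eta$ units of security. Near $\sigma_0$ the T/I ratio is
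\begin{equation}\label{eq:rigs}
T(\sigma)=t+\frac{x_0\sigma^{1+\eta}}{E(\sigma)},\qquad t=\frac{\sigma}{\gamma-\sigma}.
\end{equation}
Choose $x_0>0$ so that $T(\sigma_0)=\theta$. Then at $\sigma_0$,
\[
\frac{dT}{d\log\sigma}=t_1(1+t_1)+(\theta-t_1)\bigl(1+\eta-(\eps-1)t_1\bigr)
=\theta-\frac{\theta^2(\eps-1)^2}{4\eps}+\eta(\theta-t_1).
\]
This is negative for small $\eta$, so $\Theta$ again crosses $\theta$ downward.
\end{proof}

In particular, separable demand with elasticities in $[1/2,2]$ gives uniqueness for $\theta<8$, while elasticity $2$ allows multiplicity at every $\theta>8$.

\paragraph{A numerical illustration.}
Take $\alpha=\gamma=1.3$, $\eps=2$, $\eta=0.01$ and $x_0=31.5/1.69$. For $0.3<t<10/3$ neither solo activity of the menu economy is used, $E=(1+t)/1.3$, and \eqref{eq:rigs} becomes
\[
T=t+\frac{31.5\,t\,\sigma^{0.01}}{(1+t)^2},\qquad \sigma=\frac{1.3\,t}{1+t}.
\]
This exceeds $9.04$ at $t=1.5$ and is below $8.91$ at $t=3$. So there are at least three equilibria with $\theta=9$. By Lemma~\ref{lem:compare}, $\sigma$ is weakly increasing in $B$, so one of them has $E\le2.5/1.3$ and another has $E\ge4/1.3$. Their token prices differ by a factor of at least $1.6$.

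\section{Economic Security}

Following \cite{Pass}, the \emph{attack cost} of an equilibrium is the least net cost of producing $S/2$ units of security at its prices:
\[
\mathrm{Cost}_{50\%}=\min\Bigl\{\sum_k\tilde y_k\,(r\cdot x^k-p\cdot q^k)\ :\ \tilde y\ge0,\ \sum_k\tilde y_ks^k=S/2\Bigr\}.
\]
Pass's identity $\mathrm{Cost}_{50\%}=PR/2$ holds here for the same reason as in his model. The objective equals $\sigma S/2-\sum_k\tilde y_k\pi_k\ge PR/2$, with equality at $\tilde y=y/2$.

Call a technology \emph{classical} if each activity uses one hardware type and produces either one task or security. The next theorem applies to all equilibria, whether or not they are unique.

\begin{theorem}[Comparison with classical PoW]\label{thm:security}
Let the markets satisfy Definitions~\ref{def:demand} and~\ref{def:supply}, with separable elastic demand. Let $\Pi^0$ be a $\theta$-equilibrium of a classical technology, and let $\Pi$ be a $\theta$-equilibrium after any finite set of activities is added. Then
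\[
\frac{\mathrm{Cost}_{50\%}(\Pi)}{\mathrm{Cost}_{50\%}(\Pi^0)}\ \ge\
\begin{cases}
1&\text{if }m=1,\\
1/(1+\theta)&\text{if }n=1,\\
1/(2+\theta)&\text{in general.}
\end{cases}
\]
For every $\theta>0$, none of these bounds can be increased.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} The ratio equals $E/E^0$, where the superscript $0$ refers to $\Pi^0$. Let $I=\{i:p_i>p_i^0\}$, and let $J$ be the set of hardware types that serve tasks of $I$ in $\Pi^0$. Suppose type $j\in J$ does so by producing $\ell$ units of task $i\in I$ per op. That activity is still available, so $r_j\ge\ell p_i>\ell p_i^0=r_j^0$, and hence $x_j>x_j^0$. Zero profit in $\Pi^0$ now gives
\begin{equation}\label{eq:up}
\sum_{i\in I}p_i^0q_i^0\le\sum_{j\in J}r_j^0x_j^0\le K=(1+\theta)E .
\end{equation}
Under elastic demand, spending on a task does not fall when its price falls. So
\begin{equation}\label{eq:down}
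\sum_{i\notin I}p_i^0q_i^0\le E .
\end{equation}
Adding the two gives $E^0\le(2+\theta)E$. If $n=1$, one of the two left sides is $E^0$, so $E^0\le(1+\theta)E$. If $m=1$, then either $I$ is empty and \eqref{eq:down} gives $E^0\le E$, or \eqref{eq:up} gives $K^0\le K$, which is the same inequality.

\emph{Optimality.} The first bound is attained by adding nothing. For the others, take two hardware types with $c_1(x)=x$ and $c_2\equiv1$. In the classical technology, an op of type~1 yields one unit of task~1, whose demand is $p_1^{-\eps}$ with $\eps>1$. An op of type~2 yields one unit of security. In $\Pi^0$ we have $p_1=r_1=r_2=\sigma=1$, and spending on task~1 is $1$.

For $n=1$, let $z=(1+\theta)^{1/(\eps+1)}$. Add an activity that turns $z$ ops of type~1 into $z^{-\eps}$ units of task~1 and $\theta z^{1-\eps}$ units of security. At $p_1=r_1=z$ and $\sigma=1$, every activity breaks even. So running only the new activity, at level $1$, is a $\theta$-equilibrium. The ratio is $z^{1-\eps}=(1+\theta)^{-(\eps-1)/(\eps+1)}$. It is below $1$ for every $\eps>1$, and tends to $1/(1+\theta)$ as $\eps\to\infty$.

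For $n=2$, fix any $z>1$, and take $\eps$ so large that $b:=z^2/(1+\theta)-z^{1-\eps}>0$. Let task~2 have demand $b\,p_2^{-2}$, and let the classical technology also turn an op of type~2 into one unit of task~2. Then $E^0=1+b$. Add an activity that turns $z-z^{-\eps}$ ops of type~1 into $b$ units of task~2 and $\theta z^2/(1+\theta)$ units of security. At $p_1=r_1=z$ and $p_2=\sigma=1$, every activity breaks even. Running the new activity at level $1$, with $z^{-\eps}$ further ops spent on task~1, is a $\theta$-equilibrium with $E=z^2/(1+\theta)$. Letting $\eps\to\infty$ and then $z\to1$ gives $E/E^0\to1/(2+\theta)$.
\end{proof}

\end{document}
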